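# Accelerating Approximate Composite Minimization under Unknown and Changing Subproblem Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate composite minimization alternates between computing a gradient and passing a quadratic model to a subproblem solver. Karimireddy, Stich and Jaggi showed that the solver's relative accuracy may change in every round and need never be observed. Their method needs $O\big(\frac{1}{\lambda\tilde\Theta}\log\frac1\epsilon\big)$ rounds, where $1/\lambda$ is the condition number and $\tilde\Theta$ is the *average* accuracy. We give a randomized method, with no tuning parameters, that improves this to $O\big(\frac{1}{\sqrt\lambda\,\tilde\Theta}\,\mathrm{polylog}(\frac{1}{\lambda\tilde\Theta})\log\frac1\epsilon\big)$ for every sequence of accuracies. The new bound is optimal among span methods up to logarithmic factors. Randomization is necessary: when the average accuracy is small, no deterministic method beats the unaccelerated rate.

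## 1 Introduction

Many first-order methods spend much of their time minimizing a model of the objective. When an iterative solver does this under a time budget, the quality of its answer varies with the resources available. That quality is also hard to measure, since it is defined through the unknown minimum of the model.

The Approx Composite Minimization (ACM) method of Karimireddy, Stich and Jaggi [6] copes with this situation. Suppose that round $t$ achieves a fraction $\Theta_t$ of the best possible model decrease. Their main theorem [6, Theorem 1] gives an $\epsilon$-approximate solution once

$$T\ \ge\ \frac{1}{\lambda\tilde\Theta_T}\ln\frac{\Gamma_0}{\epsilon},\qquad \lambda=\frac{\lambda_f+\lambda_g}{1+\lambda_g},\qquad \tilde\Theta_T=\frac1T\sum_{t<T}\Theta_t. \tag{1}$$

Here $\Gamma_0$ is the initial suboptimality and $\lambda_f,\lambda_g$ are strong convexity constants. The method never needs to know which rounds were accurate.

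Accelerated inexact methods [1, 3, 9, 13] replace $\lambda$ by $\sqrt\lambda$, but they lose this property. Every subproblem must meet a prescribed tolerance, enforced through a certificate or a known rate of the solver. We show that acceleration is possible with neither.

**Table 1:** Number of rounds, omitting constants and the factor $\log(1/\epsilon)$.

| Method | Knowledge of the accuracies | Rounds |
|---|---|---|
| ACM [6] | none | $1/(\lambda\tilde\Theta_T)$ |
| Catalyst [9], fixed inner budget | a bound $\Theta_{\min}\le\min_t\Theta_t$ | $1/(\sqrt\lambda\,\Theta_{\min})$, up to logarithms |
| **Audited ACM** (Thm 1) | none | $1/(\sqrt\lambda\,\tilde\Theta_T)$, up to logarithms |
| Deterministic methods, small $\tilde\Theta_T$ (Thm 4) | $\tilde\Theta_T$ | at least $1/(\lambda\tilde\Theta_T)$ |
| Span methods (Prop 5) | all $\Theta_t$ | at least $1/(\sqrt\lambda\,\tilde\Theta_T)$ |

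**Paper outline and contributions.** Section 2 describes the setting and the obstacle to acceleration. Section 3 presents the method, and Section 4 states its rates for strongly convex and general convex problems. Section 5 treats accuracies that react to the history of the run. Section 6 gives lower bounds, and Section 7 concludes. The appendix contains the proofs.

## 2 Setup and Motivation

We minimize $F=f+g$ over $\mathbb R^d$. The function $g$ is proper, closed and convex. The function $f$ is convex and $M$-smooth for a given matrix $M\succeq0$:

$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac12\|y-x\|^2,\qquad \|v\|^2:=v^\top Mv .$$

We fix a minimizer $x^\star$ and a starting point $x_0\in\operatorname{dom}g$. We write $\Gamma(x)=F(x)-F(x^\star)$ and $\Gamma_0=\Gamma(x_0)$.

### 2.1 Ambiguity in the solver's answers

Suppose that a method submits a subproblem with momentum and the solver barely moves. There are two explanations.

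**Case A: The answer is accurate.** The function $g$ blocks the direction of the momentum. Repeating the subproblem would waste accurate rounds.

**Case B: The solver has stalled.** The direction is good. Accepting the answer would corrupt the momentum and all later steps.

Counting rounds does not separate these cases, because stalls can be arbitrarily long.

### 2.2 A solution: progress as a clock, and audits

We measure time by the observed decrease of $F$. Several subproblems are kept open, each with its own momentum weight, and each expires after $F$ has dropped by a matching amount. An expired subproblem changes the momentum only with a small probability. These rare changes are recorded and re-examined at random, and they are undone if they prove inaccurate. Since there are few changes in total, little accuracy is spent on repairs.

**Related literature.** Lee and Wright [7] prove unaccelerated rates for a fixed, possibly unknown, relative accuracy. Accelerated inexact proximal methods go back to Güler [5] and include [3, 8, 9, 13]. Carmon et al. [1] use randomization to remove the logarithmic overhead under a special error criterion, which every call must satisfy. When the accuracy is constant and known, or can be certified, such methods have smaller logarithmic factors than ours. Garber [4] rules out acceleration, even with randomization, for a different weakening of the proximal oracle.

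We borrow several ideas. Lemma 3 is a version of the usual one-step estimate for acceleration [5, 11]. Running copies of a method that restart upon a given decrease of $F$ is due to Renegar and Grimmer [12]. Checking earlier steps and rewinding is familiar from interactive coding and noisy search [2, 14]. The lower bounds use a resisting oracle [10] and Nesterov's tridiagonal example [11].

### 2.3 Notation and Definitions

Throughout, $\log$ has base 2 and $C,C_1,C_2$ are absolute constants. A function $h$ is $\mu$-strongly convex if $h-\frac\mu2\|\cdot\|^2$ is convex. For a base point $y\in\operatorname{dom}g$ and a vector $q$, the model is

$$m(\Delta x)=\langle q,\Delta x\rangle+\tfrac12\|\Delta x\|^2+g(y+\Delta x)-g(y),\qquad m^\star=\inf m. \tag{2}$$

**Definition 1 (accuracy).** *The solver has accuracy $\Theta_t\in[0,1]$ in round $t$ if, for the model submitted in that round, it returns $\Delta x$ with*

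$$m(\Delta x)\le0\qquad\text{and}\qquad \mathbb E[m(\Delta x)\mid\text{history},y,q]\le\Theta_t\,m^\star .$$

This is the criterion of [6, Definition 3], taken in expectation and with $\Theta_t=0$ allowed. The first condition can be enforced by replacing $\Delta x$ with $0$. The guarantee applies to whichever model is submitted. Subject to it, the answer may depend adversarially on the whole past.

Except in Section 5, $(\Theta_t)$ is an arbitrary fixed sequence that the method does not know.

## 3 Audited Composite Minimization

For a center $w$, let

$$\varphi_w(y)=F(y)+\tfrac12\|y-w\|^2,\qquad e_w(y)=\varphi_w(y)-\inf\varphi_w .$$

The operation $\mathrm{Step}(w,y)$ submits (2) with $q=\nabla f(y)+M(y-w)$ and returns $y+\Delta x/2$.

The main component is a *worker*, which starts at a point $x^\circ$ and tries to decrease $F$ by $\delta$. Given an integer $n\ge1$, it uses

$$N=2^n,\qquad \ell=n+1,\qquad \tau=\frac{\delta}{16N^2}.$$

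It has $\ell$ *levels* $j=n,\dots,2n$, with

$$\alpha_j=2^{-j},\qquad p_j=\frac{N\alpha_j}{\ell},\qquad c_j(x)=\Big\lfloor\frac{F(x^\circ)-F(x)}{\alpha_j\delta}\Big\rfloor .$$

Note that $\sum_jp_j\le1$.

The worker keeps a stack of *records* $(w,y,b,z)$. Its momentum point $z$ is the last entry of the top record, or $x^\circ$ if the stack is empty. It also keeps one *probe* $(x^j,w^j,y^j)$ per level. To *open* level $j$ at $x$ is to replace its probe by

$$x^j=y^j=x,\qquad w^j=(1-\alpha_j)x+\alpha_jz .$$

Initially the stack is empty and all levels are opened at $x^\circ$.

> **Algorithm 1:** One call to $\mathrm{Worker}(\delta,n,x^\circ)$ with the current best point $x$
>
> 1. **Commit.** Level $j$ *expires* if $c_j(x)>c_j(x^j)$. Select at most one expired level, taking level $j$ with probability $p_j$.
>    - If $j$ is selected, draw $U$ uniformly from $[1,2]$ and push the record $\big(w^j,\ y^j,\ \varphi_{w^j}(y^j)-U\tau,\ x^j+(y^j-x^j)/\alpha_j\big)$. Then open all levels at $x$.
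>    - Otherwise, open the expired levels at $x$.
> 2. **Work.** If the stack is empty, probe. Otherwise probe or audit, each with probability $1/2$.
>    - *Probe.* Draw a level $j$ uniformly and let $y^+=\mathrm{Step}(w^j,y^j)$. If $F(y^+)\ge F(x^j)-\alpha_j\delta$, set $y^j\leftarrow y^+$.
>    - *Audit.* Draw the $i$-th record from the top with probability proportional to $1/i$. Replace its entry $y$ by $y^+=\mathrm{Step}(w,y)$. If $\varphi_w(y^+)<b$, delete this record and all records above it, and open all levels at $x$.
> 3. **Return** $y^+$.

The outer loop tries different worker parameters on dyadic blocks of rounds.

> **Algorithm 2:** Audited ACM
>
> **Input:** $M$, $x_0$. For $t=0,1,\dots$:
>
> 1. For every $r\ge1$ with $2^r\le t$, let $t_r=2^r\lfloor t/2^r\rfloor$ and $P=F(x_{t_r})-F(x_t)$.
>    - If $t=t_r$, set $\delta_r=0$ and delete the workers $W_{r,1},\dots,W_{r,r}$.
>    - If $P>0$ and $P\ge2\delta_r$, set $\delta_r=P$ and let $W_{r,n}$ be a new $\mathrm{Worker}(\delta_r,n,x_t)$ for $n=1,\dots,r$.
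> 2. Select the pair $(r,n)$, $1\le n\le r$, with probability $\frac1{2r^2(r+1)}$. With the remaining probability $1/2$, select none.
> 3. If a pair is selected and $W_{r,n}$ exists, call it with $x_t$ to get $y^+$. Otherwise take a *plain step*: submit (2) with $y=x_t$ and $q=\nabla f(x_t)$, and let $y^+=x_t+\Delta x$.
> 4. Let $x_{t+1}$ be whichever of $x_t$ and $y^+$ has the smaller value of $F$.

As in ACM, a round uses one gradient and one solver call with the matrix $M$. Our method also evaluates $f$ and $g$ a constant number of times per round and stores the workers' states.

## 4 Convergence Analysis

We start with the strongly convex case. In both theorems, $0<\epsilon\le\Gamma_0$.

**Theorem 1.** *Let $f$ and $g$ be $\lambda_f$- and $\lambda_g$-strongly convex, with $\lambda=\frac{\lambda_f+\lambda_g}{1+\lambda_g}\in(0,1]$. For every sequence of accuracies, Algorithm 2 satisfies $\mathbb E[F(x_T)]-F(x^\star)\le\epsilon$ whenever*

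$$T\ \ge\ \frac{C}{\sqrt\lambda\;\tilde\Theta_T}\,\log^7\!\Big(\frac{2}{\lambda\tilde\Theta_T}\Big)\,\log\frac{2\Gamma_0}{\epsilon}.$$

*The same conclusion holds whenever $T\ge\frac{2}{\lambda\tilde\Theta_T}\ln\frac{\Gamma_0}{\epsilon}$.*

**Remark 1.** The first bound improves (1) by a factor $\lambda^{-1/2}$, up to logarithms. The second shows that the guarantee is never worse than (1) by more than a factor of two.

The core of the proof is a bound on the total accuracy that a worker can consume before its target is reached.

**Lemma 1.** *Consider $\mathrm{Worker}(\delta,n,x^\circ)$, called with the current best point $x$ and only while $F(x)>F(x^\circ)-\delta$. Suppose that*

1. *some point $u$ has $F(u)\le F(x^\circ)-3\delta$ and $\|x^\circ-u\|^2<N^2\delta$;*
2. *$\Gamma(x)+\|x-x^\circ\|^2\le B\delta$ whenever $F(x)\le F(x^\circ)$.*

*Then, conditionally on the history at the worker's creation,*

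$$\mathbb E\sum_{t:\ \text{the worker is called}}\Theta_t\ \le\ 32N\ell^2\big(2+\ln(16N^2(B+4))\big).$$

The same algorithm improves the general convex bound $2D/(\tilde\Theta_T\epsilon)$ of [6, Theorem 2].

**Theorem 2.** *Let $D=\sup\{\|x-x^\star\|^2:F(x)\le F(x_0)\}<\infty$ and $K=1+2D/\epsilon$. For every sequence of accuracies, Algorithm 2 satisfies $\mathbb E[F(x_T)]-F(x^\star)\le\epsilon$ whenever*

$$T\ \ge\ \frac{C\sqrt K}{\tilde\Theta_T}\,\log^7\!\Big(\frac{2K}{\tilde\Theta_T}\Big)\,\log\frac{2\Gamma_0}{\epsilon}.$$

## 5 Adaptive Accuracy

In [6, Section 7], the solver's budget is chosen from past feedback. Accordingly, we now let $\Theta_t$ be any function of the history before round $t$. Lemma 1 is proved in this generality.

Suppose that $\lambda$, $\epsilon$ and a bound $\bar\Gamma\ge\Gamma_0\ge\epsilon$ are known. Let $n$ be the least integer with $4^n\ge18/\lambda$. For each $0\le i\le\log(\bar\Gamma/\epsilon)$, keep one worker with parameters $\delta_i=2^i\epsilon/4$ and $n$. Start it at $x_0$, and restart it at $x_t$ whenever $F(x_t)\le F(x^\circ)-\delta_i$. In each round, call a uniformly random worker and keep the best point.

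**Theorem 3.** *For $F$ as in Theorem 1 and adaptively chosen accuracies, this method satisfies*

$$\mathbb E\sum_{t:\ \Gamma(x_t)>\epsilon}\Theta_t\ \le\ \frac{C}{\sqrt\lambda}\,\log^3\frac2\lambda\;\log^2\frac{2\bar\Gamma}{\epsilon}.$$

This bound does not depend on how thinly the accuracy is spread over the rounds.

## 6 Lower Bounds

In this section $M=I$ and $f(x)=\frac\lambda2\|x\|^2$, with $0<\lambda\le1/14$. The method knows $f$. It accesses $g$ through $T$ solver calls and at most $Q$ evaluations at arbitrary points. A call with an infeasible base point counts as an evaluation.

**Theorem 4.** *Let $k\ge1$ be an integer, $T\ge k^2$, $d\ge3T+Q+3$ and $\|x_0\|=1$. For every deterministic method there are a convex $g$ and a solver with accuracies $\Theta_t\in\{0,\frac12\}$ and $T\tilde\Theta_T=k/2$ such that the output $x_T$ satisfies*

$$\Gamma(x_T)\ \ge\ \tfrac12\exp(-28\lambda T\tilde\Theta_T)\,\Gamma_0\ >0 .$$

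Thus no deterministic method improves the order of (1) for all accuracy sequences. For example, take $k=\lceil1/\lambda\rceil$ and $T=k^2$. In the worst case, a deterministic method reduces the suboptimality only by a constant factor. Algorithm 2 reduces it in expectation by the factor $\exp(-\Omega(\lambda^{-1/2}/\log^7(1/\lambda)))$ as $\lambda\to0$.

The classical tridiagonal example limits randomized methods. A *span method*, started at $x_0=0$, chooses $y$, $q$ and its output in the span of earlier solver answers. For the present $f$ and $M$, Algorithm 2 is a span method.

**Proposition 5.** *For every sequence $\Theta_t\in\{0,1\}$ with $\tilde\Theta_T>0$, there are a convex quadratic $g$ and a solver with these accuracies such that every run of a span method has*

$$\Gamma(x_T)\ge\tfrac\lambda4(1-3\sqrt\lambda)^{2T\tilde\Theta_T}\,\Gamma_0 .$$

## 7 Concluding Remarks

The average subproblem accuracy governs accelerated rates as well as unaccelerated ones, even when no individual accuracy is observed. Reaching these rates requires randomization.

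Our results concern worst-case complexity. We have not optimized the constants or logarithms, and we make no claim about practical speed. It remains open how many logarithmic factors are necessary. Theorem 4 also leaves open whether deterministic acceleration is possible when $\tilde\Theta_T$ is bounded below by a constant.

## A Analysis of a Worker

### A.1 One-step estimates

Let $\psi(s)=s$ on $[0,1]$ and $\psi(s)=1+\ln s$ for $s\ge1$. This function is nonnegative, increasing and concave.

**Lemma 2.** *If $y^+=\mathrm{Step}(w,y)$ is computed in round $t$, then $e_w(y^+)\le e_w(y)$. Moreover, for $0<\beta\le e_w(y)$,*

$$\mathbb E\,\psi(e_w(y^+)/\beta)\le\psi(e_w(y)/\beta)-\Theta_t/2 .$$

*Proof.* Convexity and smoothness of $f$ give, for every $h$,

$$m(h)\le\varphi_w(y+h)-\varphi_w(y)\le m(h)+\tfrac12\|h\|^2 .$$

The left inequality implies $m^\star\le-e_w(y)$. The right one, with $h=\Delta x/2$ and convexity of $g$, implies $\varphi_w(y^+)-\varphi_w(y)\le m(\Delta x)/2\le0$. Hence $\mathbb E\,e_w(y^+)\le(1-\Theta_t/2)e_w(y)$. Now apply the tangent inequality $\psi(s')\le\psi(s)+(s'-s)/s$, valid for $s\ge1$. ∎

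**Lemma 3.** *Let $N^{-2}\le\alpha\le1$, $w=(1-\alpha)x+\alpha z$ and $z^+=x+(y-x)/\alpha$. Suppose that*

$$F(u)\le F(x)-2\delta,\quad F(y)\ge F(x)-\alpha\delta,\quad e_w(y)\le2\tau,\quad \|z-u\|^2\le N^2\delta .$$

*Then $\|z^+-u\|^2\le\|z-u\|^2-\delta/\alpha$.*

*Proof.* Put $a=\|z-u\|^2$, $a^+=\|z^+-u\|^2$, $v=(1-\alpha)x+\alpha u$ and $s=1/(2\alpha N^2)\le1/2$. Since $\varphi_w$ is 1-strongly convex,

$$\inf\varphi_w\le(1-s)\varphi_w(y)+s\varphi_w(v)-\tfrac{s(1-s)}2\|v-y\|^2 .$$

As $v-y=\alpha(u-z^+)$, this rearranges to

$$\tfrac{1-s}{2}\alpha^2a^+\le\varphi_w(v)-\varphi_w(y)+e_w(y)/s .$$

We have $\varphi_w(v)\le F(x)-2\alpha\delta+\alpha^2a/2$ and $\varphi_w(y)\ge F(x)-\alpha\delta$. Also $e_w(y)/s\le\alpha\delta/4$. Therefore

$$(1-s)a^+\le a-\tfrac{3\delta}{2\alpha}\le(1-s)\big(a-\tfrac\delta\alpha\big),$$

where the last step uses $sa\le\delta/(2\alpha)$. ∎

### A.2 Proof of Lemma 1

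By monotone convergence, it suffices to consider finitely many rounds. We allow $\Theta_t$ to depend on the history before round $t$.

A record is *sound* if $b\le\inf\varphi_w$. Equivalently, $e_w(y)\le U\tau$ when it is pushed. A sound record never fails its own audit. The stack is *clean* if all its records are sound, and a call is clean if the stack is clean after its commit step.

A probe is *solved* if $e_{w^j}(y^j)\le\tau$. A solved probe stays solved, and pushing it produces a sound record. Every push or deletion replaces all probes, so each probe sees a single value of $z$ during its life.

**Step 1: There are few pushes.** Let $R$ be the number of pushes. The integer $c_j(x)$ is nondecreasing and lies in $\{0,\dots,2^j-1\}$. So level $j$ expires at most $2^j-1$ times. When level $j<2n$ expires, so does level $j+1$. Hence

$$\mathbb ER\le\sum_j2^jp_j=N,\qquad R\le N^2. \tag{3}$$

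**Step 2: A clean stack has a limited budget.** Every probe satisfies $F(y^j)\ge F(x^j)-\alpha_j\delta$ and $F(u)\le F(x^j)-2\delta$. Suppose that a clean stack consists of records pushed from levels $j_1,\dots,j_i$. Induction with Lemma 3 gives

$$0\le\|z-u\|^2<\delta\big(N^2-2^{j_1}-\dots-2^{j_i}\big). \tag{4}$$

The records of a clean stack are never deleted. Thus the sum of $2^j$ over all sound records pushed onto a clean stack is less than $N^2$.

Moreover, the probe of level $2n$ is never solved while the stack is clean. Otherwise Lemma 3 with $\alpha=N^{-2}$ would give $\|z^+-u\|^2<0$.

**Step 3: Few probes are solved on a clean stack.** Let $X$ count these probes. Each of them expires, is replaced because another level is pushed, or is still open at the end.

If such a probe expires, it contributes $2^j$ to the sum in Step 2 with conditional probability $p_j$. Its expected contribution is $N/\ell$. So the expected number of probes of the first kind is at most $N\ell$. There are at most $\ell R$ of the second kind and $\ell$ of the third. Therefore $\mathbb EX\le3N\ell$.

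**Step 4: Clean calls.** Charge each clean call to the unsolved probe with the smallest level at the start of its work step. Such a probe exists by Step 2. Either its level is $n$, or the probe on the preceding level is solved.

There are at most $N+2R$ probes of level $n$. A probe of level $j$ coexists with at most two probes of level $j+1$, since a fixed value of $c_j$ allows only two values of $c_{j+1}$. The expected number of probes that are ever charged is thus at most

$$3N+2\,\mathbb EX\le8N\ell .$$

On a clean stack, (4) gives $\|z-x^\circ\|^2\le4N^2\delta$. Since $\alpha_j\le1/N$, a probe opened at $x$ on a clean stack has initial error

$$e_{w^j}(x)\le\Gamma(x)+\alpha_j^2\big(\|z-x^\circ\|^2+\|x-x^\circ\|^2\big)\le(B+4)\delta .$$

Its potential $\psi(e_{w^j}(y^j)/\tau)$ therefore starts at no more than $\Psi:=1+\ln(16N^2(B+4))$.

In a clean call, let $\xi$ be the decrease of this potential from $y^j$ to $y^+$ if the charged probe is drawn, and let $\xi=0$ otherwise. That probe is drawn with probability at least $1/(2\ell)$. By Lemma 2, the conditional expectation of $\xi$ is at least $\Theta_t/(4\ell)$.

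If $y^+$ is not stored, then $F(y^+)<F(x^j)-\alpha_j\delta$, so the probe expires before any further work step. In all cases, then, the values $\xi$ belonging to one probe sum to at most $\Psi$. It follows that

$$\mathbb E\sum_{\text{clean calls}}\Theta_t\le4\ell\cdot8N\ell\cdot\Psi. \tag{5}$$

**Step 5: The other calls.** These split into episodes. Episode $i$ starts when an unsound record is pushed onto a clean stack. It lasts until that record fails an audit, which makes the stack clean again, or until the end.

For this record put $\beta=b-\inf\varphi_w>0$. While the record is present, $e_w(y)\ge\beta$. Let $\psi_i$ be the initial value of $\psi(e_w(y)/\beta)$, and let $R_i$ be the number of pushes in the episode, including the first.

The record's position $h$ from the top is at most $R_i$. By (3), it is audited with probability at least

$$\frac{1}{2h(1+\ln N^2)}\ge\frac1{4\ell h}.$$

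Let $\xi\ge0$ be the decrease of $\psi(e_w(y)/\beta)$ in the call. Lemma 2 shows that $h\xi$ has conditional expectation at least $\Theta_t/(8\ell)$. Summing gives

$$\mathbb E\sum_{\text{other calls}}\Theta_t\le8\ell\;\mathbb E\sum_iR_i\psi_i .$$

At the time of a push, $\beta=e_w(y)-U\tau$, and $U$ is drawn after $e_w(y)$ is determined. For an unsound record, $\psi_i\le1+\ln(1+2\tau/\beta)$. Hence, for $s\ge0$, the event $\psi_i>3+s$ requires $0<\beta<\tau\exp(-s)$. At each push this has conditional probability at most $\exp(-s)$.

Take $c=3+2\ln N$. Integrating this tail bound and summing over pushes yields $\mathbb E\sum_i(\psi_i-c)_+\le N^{-2}\,\mathbb ER$. Since $R_i\psi_i\le cR_i+N^2(\psi_i-c)_+$, we obtain

$$\mathbb E\sum_iR_i\psi_i\le(c+1)N\le4\ell N .$$

The other calls therefore contribute at most $32N\ell^2$. Adding (5) proves the lemma. ∎

## B Convergence Proofs

### B.1 Progress in one block

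**Lemma 4.** *There is an absolute constant $C_1\ge4$ with the following property. Let $r\ge1$, let $t_0$ be a positive multiple of $2^r$, and let $t_0<t_1\le t_0+2^r$. Condition on the history before round $t_0$. Suppose that $G=\Gamma(x_{t_0})>0$ and that, for some $K\ge1$,*

$$\|x-x^\star\|^2\le KG\quad\text{whenever }\Gamma(x)\le G. \tag{6}$$

*If $\sum_{t_0\le t<t_1}\Theta_t\ge C_1r^3\sqrt K\log^3(2K)$, then $\mathbb E\,\Gamma(x_{t_1})\le\frac78G$.*

*Proof.* All sums are over $t_0\le t<t_1$. Put $P_t=F(x_{t_0})-F(x_t)$ and $\sigma=G/(4K)$. The hypothesis implies $2^r\ge4\sqrt K$.

*Rounds with $P_t<\sigma$.* Here $\Gamma(x_t)\ge3G/4$. Evaluating the model of a plain step at $(x^\star-x_t)/(2K)$ gives

$$m^\star\le-\frac{3G}{8K}+\frac{G}{8K}=-\sigma .$$

A plain step decreases $F$ by at least $a=-m(\Delta x)\in[0,|m^\star|]$, and $\min(a,\sigma)\ge\sigma a/|m^\star|$. Plain steps have probability at least $1/2$. So $\min(P_{t+1}-P_t,\sigma)$ has conditional expectation at least $\sigma\Theta_t/2$. Over the rounds with $P_t<\sigma$, these truncated increments sum to at most $2\sigma$. Hence

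$$\mathbb E\sum_{P_t<\sigma}\Theta_t\le4 .$$

*Rounds with $\sigma\le P_t<G/4$.* In such a round $\delta=\delta_r$ satisfies $\delta\le P_t<2\delta$, so $G/(8K)<\delta<G/4$. The current workers of scale $r$ were created at a point $x^\circ$ with $\Gamma(x^\circ)=G-\delta>3G/4$. They are replaced as soon as $F(x_t)\le F(x^\circ)-\delta$. Define

$$u=x^\circ+\frac{3\delta}{G-\delta}(x^\star-x^\circ).$$

Then $F(u)\le F(x^\circ)-3\delta$ and $\|u-x^\circ\|^2\le16K\delta^2/G$.

Let $n$ be the least integer with $4^n>16K\delta/G$. Then $n\ge1$ and $N=2^n\le8\sqrt{K\delta/G}\le4\sqrt K$. In particular $n\le r$. Lemma 1 applies to $W_{r,n}$ with $B=40K^2$, because $G+4KG\le40K^2\delta$.

This worker is called with probability at least $1/(4r^3)$ in every round of its life. The expected sum of $\Theta_t$ over its life is therefore $O(r^3N\log^3(2K))$. The value $\delta$ at least doubles at every replacement, so the corresponding values of $N$ sum to at most $14\sqrt K$.

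Combining both kinds of rounds, for $C_1$ large enough,

$$\mathbb E\sum_{P_t<G/4}\Theta_t\le\tfrac12C_1r^3\sqrt K\log^3(2K)\le\tfrac12\sum_t\Theta_t .$$

By Markov's inequality, some round has $P_t\ge G/4$ with probability at least $1/2$. Since $F(x_t)$ never increases, the claim follows. ∎

### B.2 Proof of Theorems 1 and 2

Take $K=2/\lambda$ for Theorem 1 and $K=1+2D/\epsilon$ for Theorem 2. In both cases (6) holds whenever $\epsilon/2<G\le\Gamma_0$. For Theorem 1 this follows from $\Gamma(x)\ge\frac{\lambda_f+\lambda_g}2\|x-x^\star\|^2$. Put

$$S=T\tilde\Theta_T,\quad L=\log\frac{2K}{\tilde\Theta_T},\quad \rho=\lceil C_2L\rceil,\quad \Lambda=C_1\rho^3\sqrt K\log^3(2K).$$

For $C_2$ large enough, $2\Lambda/\tilde\Theta_T\le C_1\rho^62^L\le2^\rho$.

Consider the blocks $[i2^r,(i+1)2^r)$ with $0\le r\le\rho$. The *weight* of a block is the sum of its $\Theta_t$ with $t<T$. Call the block *heavy* if its weight is at least $\Lambda$, and *light* otherwise. Single rounds are light. Let $k$ be the number of inclusion-minimal heavy blocks. These blocks are disjoint and nonrandom.

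The light blocks of length $2^\rho$ have total weight at most $\Lambda(T2^{-\rho}+1)\le S/2+\Lambda$. Every other round lies in a light half of a heavy block. Each heavy block contains a minimal one, so there are at most $k(\rho+1)$ heavy blocks. Thus

$$S\le S/2+\Lambda+2\Lambda k(\rho+1),\qquad\text{and hence}\qquad k\ge\frac{S}{8\Lambda\rho}-1 .$$

At most one minimal heavy block starts at round $0$. Apply Lemma 4 to each of the others, truncated at $T$. The nonincreasing quantity $\Gamma(x_t)\mathbf 1\{\Gamma(x_t)>\epsilon/2\}$ shrinks in expectation by a factor $7/8$ across each of them. Therefore

$$\mathbb E\,\Gamma(x_T)\le\epsilon/2+(7/8)^{k-1}\Gamma_0 .$$

This is at most $\epsilon$ once $S\ge64\Lambda\rho\log(2\Gamma_0/\epsilon)$. Since $\Lambda\rho=O(\sqrt KL^7)$, both accelerated bounds follow.

For the second bound of Theorem 1 we use the one-step estimate of [6]. By strong convexity, the model of a plain step satisfies

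$$m\big(\lambda(x^\star-x_t)\big)\le-\lambda\Gamma(x_t)+\tfrac\lambda2\big(\lambda-\lambda_f-(1-\lambda)\lambda_g\big)\|x^\star-x_t\|^2=-\lambda\Gamma(x_t).$$

Plain steps have probability at least $1/2$, so $\mathbb E\,\Gamma(x_{t+1})\le(1-\lambda\Theta_t/2)\,\mathbb E\,\Gamma(x_t)$. Multiplying these inequalities completes the proof. ∎

### B.3 Proof of Theorem 3

Let $J\le\log(2\bar\Gamma/\epsilon)$ be the number of indices $i$. Call a worker *matched* if $4\delta_i\le\Gamma(x^\circ)<9\delta_i$. Each index has at most five matched workers during the run. Lemma 1 applies to each of them with $u=x^\star$ and $B=9+72/\lambda$.

If $\Gamma(x_t)>\epsilon$, then $4\delta_i\le\Gamma(x_t)<8\delta_i$ for some $i$. The current worker with that index is matched, and it is called with probability $1/J$. The expectation in the theorem is therefore at most $5J^2\cdot O(\lambda^{-1/2}\log^3(2/\lambda))$. ∎

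## C Lower Bound Proofs

### C.1 Proof of Theorem 4

We maintain a polytope $H$, initially $\{x_0\}$, and answer evaluations as if $g$ were the indicator of the current $H$. Put

$$s=\min_{h\in H}\langle x_0,h\rangle,\qquad \zeta^2=\lambda(1-7\lambda)^k .$$

A unit vector is *fresh* if it is orthogonal to $x_0$, to all vectors submitted so far and to all earlier fresh vectors. The dimension is large enough to supply the fresh vectors below.

**The solver.** Given $(y,q)$, let $w=y-q$. Up to a constant, the model equals $\frac12\|x-w\|^2+g(x)$ in the variable $x=y+\Delta x$. Let $p$ be the projection of $w$ onto $H$.

- The round is *long* if $\langle w-p,p\rangle\le-3\lambda s^2$. In this case answer $x=p$.
- Otherwise the round is *short*. Let $p'$ be the projection of $w$ onto $\operatorname{conv}(H\cup\{0\})$. If $p'=y$, answer $y$. If not, answer $p'+\eta v$ and replace $H$ by its convex hull with this point. Here $v$ is fresh, $0<\eta\le\zeta/k$, and $\eta^2\le\frac12(\|y-w\|^2-\|p'-w\|^2)$.

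Continue until there have been $k$ short rounds or $k$ consecutive long rounds. This takes at most $k^2$ rounds. Afterwards always answer $\Delta x=0$.

**An invariant.** After $i$ short rounds, $H$ lies within distance $i\zeta/k$ of the line $\mathbb Rx_0$, and $s\ge(1-7\lambda)^{i/2}$.

The first claim is immediate. For the second, only the case $p'\notin H$ matters. Then $p'=(1-\theta)h$ for some $h\in H$ and $0<\theta\le1$. The optimality condition for $p'$, tested at $h$ and at $p$, gives

$$\langle w-p',p'\rangle\le0,\qquad\langle w-p',p-p'\rangle\le0 .$$

Add these inequalities. Since the round is short and $\|p\|\ge s$,

$$\langle p',p\rangle\ge\langle w,p\rangle\ge\|p\|^2-3\lambda s^2\ge(1-3\lambda)\|p\|^2 .$$

So $\|p'\|\ge(1-3\lambda)s$. As $\zeta^2\le\lambda s^2$, we get

$$\langle x_0,p'\rangle^2\ge\|p'\|^2-\zeta^2\ge(1-7\lambda)s^2 .$$

Together with $\langle x_0,p'\rangle\ge0$, this proves the invariant.

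**The instance.** Once the method has stopped, choose a fresh $v$ that is also orthogonal to $x_T$. We let $\operatorname{dom}g=\operatorname{conv}(H\cup\{\hat x\})$ for a point $\hat x$ specified below, with $g=0$ on $H$.

Every added point, including $\hat x$, has nonnegative components along all fresh vectors and a positive component along its own. Hence a queried point belongs to $\operatorname{dom}g$ exactly if it belonged to $H$ at the time of the query. So all evaluations were answered correctly, and all solver answers satisfy $m(\Delta x)\le0$. Likewise, $x_T$ is infeasible or lies in $H$, which gives $F(x_T)\ge\lambda s^2/2$.

It remains to exhibit $k$ rounds of accuracy $1/2$. All other rounds are assigned $\Theta_t=0$.

*Case 1: there were $k$ short rounds.* Let $\hat x=\zeta v$ and $g=0$ on its domain. Fix a short round, and let $H'$ be the polytope at its start. Consider the orthogonal projection that deletes the components along all fresh vectors chosen from that round on. It fixes $w$, and by induction over the added points it maps $\operatorname{dom}g$ into $\operatorname{conv}(H'\cup\{0\})$. Therefore

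$$m^\star\ge\tfrac12\big(\|p'-w\|^2-\|y-w\|^2\big).$$

By the choice of $\eta$, the answer has accuracy $1/2$. Finally $0\le F(x^\star)\le\lambda\zeta^2/2$, so

$$\Gamma(x_T)/\Gamma_0\ge s^2-\zeta^2\ge(1-\lambda)(1-7\lambda)^k .$$

*Case 2: there were $k$ consecutive long rounds.* The polytope $H$ is already final during these rounds. Choose $a\in H$ with $\langle x_0,a\rangle=s$, so that $\|a\|^2\le(1+\lambda)s^2$. Let

$$\hat x=2a+sv,\qquad g(x)=-3\lambda s\langle v,x\rangle\ \text{ on its domain}.$$

In each of these rounds, $\langle w-p,h-p\rangle\le0$ for all $h\in H$. Moreover,

$$\langle w-p,\hat x-p\rangle=2\langle w-p,a-p\rangle+\langle w-p,p\rangle\le-3\lambda s^2=g(\hat x).$$

Thus $w-p\in\partial g(p)$, and the answer $p$ was exact. Also

$$F(x^\star)\le F(\hat x)\le\tfrac\lambda2(5+4\lambda)s^2-3\lambda s^2\le0 .$$

Since $F(x_T)\ge s^2F(x_0)$ and $s\le1$, this gives $\Gamma(x_T)/\Gamma_0\ge s^2\ge(1-7\lambda)^k$.

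In both cases the ratio is at least $\frac12\exp(-14\lambda k)$, and $k=2T\tilde\Theta_T$. ∎

### C.2 Proof of Proposition 5

Let $k=T\tilde\Theta_T$ and $d=2k$. Let $\gamma\in(0,1)$ solve $(1-\gamma)^2=8\lambda\gamma/(1-\lambda)$, so that $\gamma\ge1-3\sqrt\lambda$. Let $8A$ be the tridiagonal matrix with diagonal $(2,\dots,2,2-\gamma)$ and off-diagonal entries $-1$. Then $0\preceq A\preceq I/2$. With $b=\frac{1-\lambda}8(1,0,\dots,0)^\top$, define the convex function

$$g(x)=\tfrac12(x-b)^\top(I-A)^{-1}(x-b)-\tfrac12\|x\|^2 .$$

The model is minimized at $y+\Delta x=(I-A)(y-q)+b$. Let the solver be exact when $\Theta_t=1$ and return $\Delta x=0$ otherwise. By induction, the output of a span method is supported on the first $k$ coordinates.

The optimality condition $(\lambda I+(1-\lambda)A)x^\star=b$ is solved by $x_i^\star=\gamma^i$. Since $\lambda I\preceq\nabla^2F\preceq2I$,

$$\Gamma(x_T)\ge\frac\lambda2\sum_{i=k+1}^{2k}\gamma^{2i}\ge\frac\lambda4\gamma^{2k}\|x^\star\|^2\ge\frac\lambda4\gamma^{2k}\,\Gamma_0 .\qquad∎$$
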